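# Consistency of Optimal Transport Aggregation for Distributed Mixture-of-Experts via Limits of Plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the consistency theorem of Chamroukhi and Pham for the one-shot aggregation of mixture-of-experts (MoE) models. Their estimator first reduces the pooled local experts by optimal transport, then fits a softmax gating network to the transport plan. We read the plan as the joint law of a covariate, a local expert and the label that this expert receives. The objectives of both stages are expectations under this law, so a single weak limit handles both. The limit has zero cost, and this identifies the experts and the transported gates at once. The proof needs no uniform convergence of objectives, no argmax theorem and no bound on wrong assignments. The theorem is recovered in full, under its original assumptions.

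**Keywords:** Mixture-of-Experts; Model Aggregation; Optimal Transport; Consistency; Weak Convergence

## 1 Introduction

When data are spread over several machines, a cheap way to estimate a model is to fit it on each machine and merge the fits once. For a mixture, merging cannot be done by averaging parameters, because each machine numbers its components in its own way. Mixture reduction avoids this problem: it pools all the local components and approximates the pool by a mixture of the desired size.

Chamroukhi and Pham (2023) developed this method for MoE models (Jacobs et al., 1991), whose weights and components both depend on a covariate. Their main theorem (Theorem 3.5) states that the reduced experts and the fitted gating parameter inherit the consistency of the local estimators. Their proof treats the two stages as separate M-estimation problems and joins them by a margin argument, which shows that few local experts are wrongly assigned. We prove the theorem by taking a limit of the transport plans themselves.

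**Related work.** Zhang and Chen (2022) introduced the transport-based reduction estimator for distributed Gaussian mixtures, together with the relaxation to one marginal constraint, and proved its consistency. Zhang, Tan and Chen (2024) obtain rates with a growing number of machines, by first showing that the local components are correctly aligned with high probability. These works have no covariates. For MoE models, the only earlier proof we know is that of Chamroukhi and Pham.

Our tools are classical. Extracting a weak limit of plans is the usual route to the stability of optimal transport (Villani, 2009, Theorem 5.20). Deducing consistency from a deterministic continuity property is familiar for $k$-means (Pollard, 1982; Jaffe, 2022), and mixing measures are a standard way to remove labels (Nguyen, 2013). Two elementary identification arguments are shared with Chamroukhi and Pham: a count of the distinct experts, and Gibbs' inequality for the softmax gates. What we add is that one limiting plan serves both stages, so that nothing has to be proved about the assignments at finite sample size.

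### 1.1 The Mixture-of-Experts model

Write $[K]=\{1,\dots,K\}$. The covariate $x\in\mathcal X\subset\{1\}\times\mathbb R^d$ includes an intercept and has law $\mu$. A MoE model with $K$ experts has conditional density

$$
f(y|x;\theta)=\sum_{k=1}^K\pi_k(x;\alpha)\,\varphi(y|x;\beta_k),
\qquad
\pi_k(x;\alpha)=\frac{e^{\alpha_k^\top x}}{\sum_{j=1}^K e^{\alpha_j^\top x}},\qquad \alpha_K=0 .
$$

Here $\theta=(\alpha,\beta)\in\mathcal A\times\mathcal B^K$, and $\beta_k$ collects all the parameters of expert $k$, including any variance.

The true parameter is $\theta^*=(\alpha^*,\beta^*)\in\mathcal A\times\mathcal B^K$. Its *relabeling* by a permutation $\sigma$ of $[K]$ is $\theta^\sigma=(\alpha^\sigma,\beta^\sigma)$, where

$$
\beta^\sigma_k=\beta^*_{\sigma(k)},\qquad
\alpha^\sigma_k=\alpha^*_{\sigma(k)}-\alpha^*_{\sigma(K)},
\qquad\text{so that}\qquad
\pi_k(x;\alpha^\sigma)=\pi_{\sigma(k)}(x;\alpha^*).
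$$

### 1.2 Main contributions

i) We prove by one compactness argument that the two-stage estimator is stable: if the pooled local model approaches the true one, so does the estimator (Proposition 3.2). This statement is deterministic and allows any number of machines and of local experts.

ii) We deduce the theorem of Chamroukhi and Pham from the ordinary law of large numbers (Theorem 3.3). No result of their paper is used.

## 2 Aggregating local mixtures-of-experts

### 2.1 Problem setting

Machine $m\in[M]$ holds $N_m$ of the $N$ observations and returns an estimate $\hat\theta_m=(\hat\alpha^{(m)},\hat\beta^{(m)})$ with experts in $\mathcal B$. The pooled components are indexed by the pairs $\ell=(m,j)$, with parameters and weights

$$
\hat\beta_\ell=\hat\beta^{(m)}_j,\qquad
\hat\pi_\ell(x)=\frac{N_m}{N}\,\pi_j(x;\hat\alpha^{(m)}),\qquad
\sum_\ell\hat\pi_\ell(x)=1 .
$$

The server also holds a supporting sample $x_1,\dots,x_S$ from $\mu$, for instance a random subsample of the pooled covariates. It may depend on the local estimates. We use only the weak law of large numbers for it: $S^{-1}\sum_s g(x_s)\to\int g\,d\mu$ in probability, for each continuous $g$.

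Experts are compared through a nonnegative cost $c$, such as the Kullback–Leibler divergence. We abbreviate

$$
c_x(b,b')=c\big(\varphi(\cdot|x;b),\varphi(\cdot|x;b')\big),\qquad b,b'\in\mathcal B .
$$

### 2.2 Key difficulty in proving consistency

At each $x_s$, the estimator sends every local expert to its cheapest reduced expert, and the gates are fitted to the masses received. This assignment is discontinuous in the parameters. Moreover, distinct experts may agree at some covariates, as two regression lines with the same variance do where they cross. Near such points the assignment can be wrong, however accurate the estimates are. Convergence of the experts therefore does not directly give convergence of the gates.

### 2.3 The proposed proof strategy

Draw a point $X$ uniformly from the supporting sample, then a local expert $B$ with the weights $\hat\pi_\ell(X)$, and let $J$ be the label to which the plan sends it. The triple $(X,B,J)$ lives in a fixed compact space, so its law has weak limit points, however irregular the assignment is.

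In the limit the cost vanishes. Also, $X$ then has law exactly $\mu$, so it almost surely avoids the crossings. Hence $B$ equals the limiting expert with label $J$. This one identity determines both the experts and the law of $J$ given $X$, which is the target of the gate fit.

## 3 Consistency via limits of transport plans

### 3.1 Construction of the reduction estimator

A *plan* is an array $P_{s\ell k}\geq0$ with $\sum_{k=1}^K P_{s\ell k}=\hat\pi_\ell(x_s)$ for all $s,\ell$. The empirical objective of Chamroukhi and Pham is

$$
\mathcal R(\beta)=\min_P\frac1S\sum_{s,\ell,k}P_{s\ell k}\,c_{x_s}(\hat\beta_\ell,\beta_k)
=\frac1S\sum_{s,\ell}\hat\pi_\ell(x_s)\min_k c_{x_s}(\hat\beta_\ell,\beta_k).
\tag{1}
$$

The two expressions agree because each pair $(s,\ell)$ can put all its mass on a cheapest $k$.

**Definition 3.1** (Reduction estimator; Chamroukhi and Pham). For a tolerance $\varepsilon\geq0$, the estimator $\bar\theta=(\bar\alpha,\bar\beta)$ is obtained as follows.

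(i) Choose $\bar\beta\in\mathcal B^K$ with $\mathcal R(\bar\beta)\leq\inf\mathcal R+\varepsilon$. Let $\bar P$ be any plan attaining the minimum in (1) at $\bar\beta$.

(ii) With $a_{sk}=\sum_\ell\bar P_{s\ell k}$, choose $\bar\alpha$ to maximize $S^{-1}\sum_{s,k}a_{sk}\log\pi_k(x_s;\alpha)$ over $\alpha\in\mathcal A$.

The objective (1) ignores the order of the experts, so consistency has a meaning only under a convention on labels. We cover both usual ones, and write $\Theta^*$ for the corresponding target.

- *Ordered labels.* The reduced experts are listed so that $\bar\beta$ lies in a fixed closed set containing $\beta^*$ and none of its other relabelings. Then $\Theta^*=\{\theta^*\}$. This is the ordering convention as Chamroukhi and Pham use it in Step (2a) of their proof. Examples are sorting on a coordinate that separates the true experts, and taking the order closest to $\beta^*$.
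- *Free labels.* The order is arbitrary, $\mathcal A$ contains every $\alpha^\sigma$, and $\Theta^*$ is the set of all the $\theta^\sigma$.

### 3.2 Stability and consistency of the reduction estimator

We work under Assumptions A1–A4 of Chamroukhi and Pham, recalled in Appendix A.1. The pooled model and the true model define two probability measures on $\mathcal X\times\mathcal B$, neither of which depends on labels:

$$
G=\frac1S\sum_{s,\ell}\hat\pi_\ell(x_s)\,\delta_{(x_s,\hat\beta_\ell)},
\qquad
G^*(dx,db)=\mu(dx)\sum_{j=1}^K\pi_j(x;\alpha^*)\,\delta_{\beta^*_j}(db).
$$

**Proposition 3.2** (Stability). *Assume A1–A4. Consider a deterministic sequence of local models, supporting samples and tolerances, indexed by $n$, and let $\bar\theta_n$ be any corresponding reduction estimators. If $G_n\to G^*$ weakly and $\varepsilon_n\to0$, then $\operatorname{dist}(\bar\theta_n,\Theta^*)\to0$.*

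The proof is in Appendix A.2.

**Theorem 3.3** (Consistency; Chamroukhi and Pham). *Assume A1–A4. Let $M$ be fixed, let $N,S\to\infty$, and let $\varepsilon=o_P(1)$. Suppose that every local estimator is consistent up to relabeling:*

$$
\min_\sigma\|\hat\theta_m-\theta^\sigma\|\xrightarrow{p}0,\qquad m\in[M].
$$

*Then $\operatorname{dist}(\bar\theta,\Theta^*)\xrightarrow{p}0$. In particular, with ordered labels, $\bar\theta\xrightarrow{p}\theta^*$.*

The proof is in Appendix A.3. As in the original, the conclusion covers both experts and gates, the machines need not be aligned, and no relation between $N$ and $S$ is imposed. The original statement also assumes $N_m/N\to\lambda_m>0$, which is not needed.

## 4 Conclusion and discussion

The table compares the two proofs. It leaves out Step 1 of the original, on which the theorem does not depend.

| Task | Chamroukhi and Pham, Steps 2–3 | This paper |
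|---|---|---|
| Passing to the limit | For each of the two stages: a uniform perturbation bound, a Glivenko–Cantelli theorem and an argmax theorem | The law of large numbers and one convergent subsequence of plans |
| Identifying the experts | Continuity and a well-separated zero of a population objective | Zero cost gives $B=\beta_J$ |
| Identifying the transported gates | A margin function, a uniform bound on cost errors, a count of low-margin points and a further limit in the threshold | The same identity $B=\beta_J$ |
| Identifying the gating parameter | Gibbs' inequality | Gibbs' inequality |

Our argument never matches a local expert with a true one. The conclusion of Theorem 3.3 therefore holds for any number of machines and of local experts, provided that $\int h\,dG\xrightarrow{p}\int h\,dG^*$ for each continuous $h$. Like the original theorem, it gives no rate, and it concerns approximate global minimizers of (1), which an iterative algorithm need not find.

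## Appendix A. Proofs

The one external result we use, beyond elementary probability, is the Helly–Prokhorov theorem: *every sequence of probability measures on a compact metric space has a subsequence converging weakly to a probability measure* (Billingsley, 1999, Theorem 5.1).

### A.1 Assumptions for consistency

- **A1.** The data are i.i.d. from the MoE model with parameter $\theta^*$, and $\beta_1^*,\dots,\beta_K^*$ are distinct. The gates are normalized by $\alpha_K=0$, and labels are understood as in Section 3.1.
- **A2.** For every $x\in\mathcal X$, $c_x(b,b')=0$ exactly when $\varphi(\cdot|x;b)=\varphi(\cdot|x;b')$.
- **A3.** The sets $\mathcal X$, $\mathcal A$ and $\mathcal B$ are compact, and $(x,b,b')\mapsto c_x(b,b')$ is continuous.
- **A4.** The $d$ nonconstant coordinates of $x$ have a joint Lebesgue density. If $b\neq b'$, then $\varphi(\cdot|x;b)\neq\varphi(\cdot|x;b')$ for $\mu$-almost every $x$.

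### A.2 Proof of Proposition 3.2

Since $\mathcal A\times\mathcal B^K$ is compact, it suffices to show that every limit point $(\alpha,\beta)$ of $(\bar\theta_n)$ lies in $\Theta^*$.

**Step 1: the limiting plan.** Let $(X_n,B_n,J_n)$ have the law

$$
\frac1S\sum_{s,\ell,k}\bar P_{s\ell k}\,\delta_{(x_s,\hat\beta_\ell,k)}
\qquad\text{on }\mathcal X\times\mathcal B\times[K],
$$

built from the $n$-th problem. Then $(X_n,B_n)$ has law $G_n$. By (1), the two stages of Definition 3.1 give

$$
\mathbb E\,c_{X_n}(B_n,\bar\beta_{n,J_n})\leq\mathbb E\min_k c_{X_n}(B_n,\beta^*_k)+\varepsilon_n,
$$

$$
\mathbb E\log\pi_{J_n}(X_n;\bar\alpha_n)\geq\mathbb E\log\pi_{J_n}(X_n;\alpha')\qquad\text{for all }\alpha'\in\mathcal A .
$$

Pass to a subsequence along which $\bar\theta_n\to(\alpha,\beta)$ and $(X_n,B_n,J_n)$ converges in law to some $(X,B,J)$. Then $(X,B)$ has law $G^*$, that is,

$$
X\sim\mu,\qquad \mathbb P(B=\beta^*_j\mid X)=\pi_j(X;\alpha^*)>0\quad(j\in[K]).
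\tag{2}
$$

By A3, the integrands in both inequalities are continuous on $\mathcal X\times\mathcal B\times[K]$ and converge uniformly there. So the inequalities pass to the limit:

$$
\mathbb E\,c_X(B,\beta_J)\leq\mathbb E\min_k c_X(B,\beta^*_k)=0,
\tag{3}
$$

$$
\mathbb E\log\pi_J(X;\alpha)\geq\mathbb E\log\pi_J(X;\alpha')\qquad\text{for all }\alpha'\in\mathcal A .
\tag{4}
$$

The zero in (3) comes from A2, since $B$ is almost surely one of the $\beta^*_k$.

**Step 2: the experts and their labels.** By (3), $c_X(B,\beta_J)=0$ almost surely. For each of the finitely many pairs $(j,k)$ with $\beta^*_j\neq\beta_k$, A2 and A4 give $c_X(\beta^*_j,\beta_k)>0$ almost surely, because $X\sim\mu$. Hence

$$
B=\beta_J\qquad\text{almost surely.}
$$

By (2), $B$ takes each of the $K$ distinct values $\beta^*_j$ with positive probability. All of them must therefore occur among $\beta_1,\dots,\beta_K$, so $\beta=\beta^\sigma$ for a permutation $\sigma$. The events $\{J=k\}$ and $\{B=\beta^*_{\sigma(k)}\}$ then agree almost surely, and (2) becomes

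$$
\mathbb P(J=k\mid X)=\pi_k(X;\alpha^\sigma).
\tag{5}
$$

With ordered labels, the limit $\beta$ stays in the prescribed closed set, so $\sigma$ is the identity. Under either convention, then, $\theta^\sigma\in\Theta^*$ and $\alpha^\sigma\in\mathcal A$.

**Step 3: the gating parameter.** Put $T=\pi_J(X;\alpha)/\pi_J(X;\alpha^\sigma)$. By (4) with $\alpha'=\alpha^\sigma$, we have $\mathbb E\log T\geq0$. By (5), $\mathbb E\,T=\mathbb E\sum_k\pi_k(X;\alpha)=1$. Thus

$$
\mathbb E\,[T-1-\log T]\leq0 .
$$

Since $t-1-\log t>0$ for all positive $t\neq1$, it follows that $T=1$ almost surely. All the probabilities in (5) are positive, so $\pi_k(x;\alpha)=\pi_k(x;\alpha^\sigma)$ for every $k$ and $\mu$-almost every $x$.

Taking $\log(\pi_k/\pi_K)$ gives $(\alpha_k-\alpha^\sigma_k)^\top x=0$ for $\mu$-almost every $x$. A nonzero affine function on $\mathbb R^d$ vanishes only on a Lebesgue-null set, so A4 gives $\alpha=\alpha^\sigma$. Hence $(\alpha,\beta)=\theta^\sigma\in\Theta^*$. ∎

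### A.3 Proof of Theorem 3.3

Let $h$ be continuous on $\mathcal X\times\mathcal B$, and put $H(x;\theta)=\sum_j\pi_j(x;\alpha)\,h(x,\beta_j)$. Since $H$ is continuous and $\mathcal X$ is compact, the map $\theta\mapsto H(\cdot;\theta)$ is continuous for the supremum norm. It takes the same value at every $\theta^\sigma$. Local consistency, followed by the law of large numbers, therefore gives

$$
\int h\,dG=\sum_{m=1}^M\frac{N_m}{N}\,\frac1S\sum_{s=1}^S H(x_s;\hat\theta_m)
=\frac1S\sum_{s=1}^S H(x_s;\theta^*)+o_P(1)
=\int h\,dG^*+o_P(1).
$$

Take a sequence $(h_i)$ dense in the unit ball of $C(\mathcal X\times\mathcal B)$. Then

$$
D=\varepsilon+\sum_{i\geq1}2^{-i}\left|\int h_i\,dG-\int h_i\,dG^*\right|\xrightarrow{p}0,
$$

because the $i$-th term of the series is $o_P(1)$ and at most $2^{1-i}$.

Every sequence of sizes with $N,S\to\infty$ thus has a subsequence along which $D\to0$ almost surely. Along it, for almost every outcome, $G\to G^*$ weakly and $\varepsilon\to0$, so Proposition 3.2 gives $\operatorname{dist}(\bar\theta,\Theta^*)\to0$. By the subsequence criterion for convergence in probability, $\operatorname{dist}(\bar\theta,\Theta^*)\xrightarrow{p}0$. ∎
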